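# The Query Cost of Certifying Near-Optimal Solutions for Monotone Submodular Maximization with a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang et al. attach a data-dependent upper bound to the modified greedy algorithm and use it to speed up branch and bound. We ask how many function values are needed to close the gap between a solution and its upper bound. First, we show that finding and certifying a $(1-\varepsilon)$-approximate solution on $n$ elements takes $2^{n+o(n)}\,(\Theta(\varepsilon))^{2\varepsilon n}$ value queries in the worst case. Exhaustive search can thus be shortened by a factor of $(\Theta(1/\varepsilon^2))^{\varepsilon n}$, and no more. Branch and bound saves at most $16^{\varepsilon n+o(n)}$ with any bound that uses subexponentially many values per node. Second, we study the best bound obtainable from an arbitrary base set. Even when it is almost exact, beating the worst-case factor of the greedy bound requires exponentially many queries. For coverage functions, however, it can be matched within $1+\varepsilon$ in polynomial time for fixed $\varepsilon$, using value queries alone.

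## 1 Introduction

Let $V$ be a set of $n$ elements. For $f\colon 2^V\to\mathbb R$, write $f(v\mid S):=f(S\cup\{v\})-f(S)$. The function is *monotone* if these marginal gains are nonnegative, and *submodular* if $f(v\mid S)\ge f(v\mid T)$ whenever $S\subseteq T$ and $v\notin T$. Such functions model coverage, sensor placement and influence in social networks. Given positive costs $c(v)$ and a budget $b$, we consider

$$\max_{S\subseteq V} f(S)\quad\text{s.t.}\quad c(S):=\sum_{v\in S}c(v)\le b. \tag{1}$$

Throughout, $f$ is monotone and submodular, $f(\emptyset)=0$, and $f$ is accessed by value queries. Every singleton is feasible, and $\mathrm{OPT}$ denotes an optimal set.

The best ratio achievable with polynomially many queries is $1-1/e$ [16, 18]. Tang et al. [19] analyze the faster modified greedy algorithm and equip it with the upper bound

$$\Lambda:=\min_i\{f(S_i)+\Delta(b\mid S_i)\}\ge f(\mathrm{OPT}).$$

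Here the *base sets* $S_i$ are the greedy prefixes, and $\Delta(b\mid S)$ is the optimum of the fractional knapsack problem with profits $f(v\mid S)$. In their experiments, $\Lambda$ usually certifies a ratio above $0.9$, and it makes branch and bound faster by orders of magnitude.

This raises two questions. How much work is needed to certify a ratio close to 1, and is branch and bound the right way to do it? Can a tighter bound be obtained by choosing the base set better?

For the first question, exponentially many queries are known to be necessary [20], but to our knowledge the exponent has not been determined. We determine it up to an additive $O(\varepsilon)$, which gives the leading term of the saving over exhaustive search, including its constant. The algorithm that attains it is not a tree search. It samples base sets near the candidates that are still unrefuted, and uses each sample to refute many of them at once. It saves queries, not computation between queries.

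For the second question, the answer is no for general submodular functions. It is yes for coverage functions, which include both applications in [19].

## 2 Elimination Algorithm and Query Guarantees

A list of values of $f$ *certifies* a feasible set $S$ on the list to ratio $\alpha$ if $f(S)$ is at least $\alpha$ times the optimum of (1) for every monotone submodular function with those values. If an algorithm never errs, then its queries certify its output.

**Theorem 1.** *Fix a sufficiently small $\varepsilon>0$ and let $n\to\infty$.*

*(a) There is a randomized algorithm that always returns a $(1-\varepsilon)$-approximate solution of (1), and whose expected number of queries is at most*

$$2^{n+o(n)}\Big(\frac{(6+o_\varepsilon(1))\,\varepsilon}{e}\Big)^{2\varepsilon n},$$

*where $o_\varepsilon(1)\to0$ as $\varepsilon\to0$.*

*(b) Every randomized algorithm that returns such a solution with probability at least $2/3$ needs at least*

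$$2^{n-o(n)}\Big(\frac{2\varepsilon}{e}\Big)^{2\varepsilon n}$$

*queries in the worst case, even with unit costs. There is also an instance on which every list that certifies the ratio $1-\varepsilon$ is this long.*

The algorithm uses a bound with one term for adding elements to the base set and one for removing them. Write $\oplus$ for symmetric difference and $S\oplus v$ for $S\oplus\{v\}$. For a base set $S$ and a candidate $O$, define

$$\Gamma(S,O):=2f(S)+\sum_{v\in S\oplus O}\big(f(S\oplus v)-f(S)\big). \tag{2}$$

The $n+1$ values at $S$ and its neighbors determine $\Gamma(S,O)$ for all $O$. We will see that $\Gamma(S,O)\ge f(O)+f(O\cap S)$. To use this, the algorithm must know how the value of $O$ is shared among its elements. It therefore keeps a probability vector $\ell_O$ on each candidate $O$ and corrects it over time.

Set $\eta:=\varepsilon^2$. Algorithm 1 takes a family $\mathcal C$ of candidates and a target value $M$.

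**Algorithm 1: Eliminate$(\mathcal C,M)$**

1. For each $O\in\mathcal C$, let $\ell_O$ be uniform on $O$.
2. While $\mathcal C\ne\emptyset$:
   - (i) Draw $O'\in\mathcal C$ and $d\in\{0,\dots,n\}$ uniformly. Flip $d$ distinct uniformly random elements in $O'$ to obtain $S$.
   - (ii) Query $f(S)$ and $f(S\oplus v)$ for all $v\in V$.
   - (iii) If $c(S)\le b$ and $f(S)\ge(1-\varepsilon)M$, return $S$.
   - (iv) Give a *strike* to every $O\in\mathcal C$ with
   $$\Gamma(S,O)<\big(2-\ell_O(O\setminus S)-\eta\big)M. \tag{3}$$
   - (v) For each $O$ just struck, replace $\ell_O$ by the Euclidean projection of $\ell_O+(\eta/n)\mathbf 1_{O\setminus S}$ onto the probability simplex of $O$. Delete $O$ if it has more than $2n/\eta^2$ strikes.
3. Report that every candidate has value less than $M$.

## 3 Proof of Theorem 1

The main idea is to compare two surviving candidates. For a random set lying between them, the sums in their two bounds (2) cancel in expectation. If the candidates are close, such a set therefore has a fair chance of being a good solution or of striking one of them. Counting close pairs then shows that the sample in step (i) strikes many candidates on average.

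### 3.1 Notations and Definitions

A *crossover* of $O$ and $O'$ is a set $S$ with $O\cap O'\subseteq S\subseteq O\cup O'$. A *random crossover* is a uniformly chosen one. If $|O|=|O'|$ and $i=|O\setminus O'|$, there are $4^i$ crossovers. We call $S$ *balanced* if $\big||S\oplus O'|-i\big|\le n^{3/4}$. This condition is symmetric in $O$ and $O'$. By Hoeffding's inequality, a random crossover is unbalanced with probability at most $2e^{-2\sqrt n}$.

A *group of rank $k$* is a family of feasible $k$-element sets such that a random crossover of any two members is infeasible with probability at most $e^{-2\sqrt n}$. A subfamily of a group is a group.

Let $f^*:=\max_v f(\{v\})$, which we may assume is positive. We run Algorithm 1 only on groups, and only with $M\ge f^*$. At a given moment, $S$ *hits* $O\in\mathcal C$ if $S$ passes the test in step (iii) or satisfies (3). Let $h(S)$ be the number of candidates that $S$ hits. We always take $n$ sufficiently large in terms of $\varepsilon$.

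### 3.2 Main Proof

We first show that a good candidate is never deleted.

**Lemma 1.** *For each $O$ with $f(O)>0$, there is a probability vector $\ell^*$ on $O$ such that, for every $S$,*

$$f(O\cap S)\ge\ell^*(O\cap S)f(O)\quad\text{and}\quad\Gamma(S,O)\ge\big(2-\ell^*(O\setminus S)\big)f(O).$$

*Proof.* Order $O$ arbitrarily. Let $\ell^*(v)f(O)$ be the marginal gain of $v$ over its predecessors. The first inequality follows by telescoping and submodularity. We also have the standard inequalities [15]

$$f(S)+\sum_{v\in O\setminus S}f(v\mid S)\ge f(O),\qquad f(S)-\sum_{v\in S\setminus O}f(v\mid S\setminus\{v\})\ge f(O\cap S).$$

Their left sides add up to $\Gamma(S,O)$. ∎

**Corollary 1.** *Algorithm 1 never deletes a candidate $O$ with $f(O)\ge M$.*

*Proof.* If $S$ strikes $O$, then Lemma 1 and (3) give $\ell^*(O\setminus S)-\ell_O(O\setminus S)>\eta$. Projection onto the simplex does not increase the distance to $\ell^*$. The update therefore decreases $\|\ell_O-\ell^*\|_2^2$ by at least $2\eta^2/n-\eta^2/n=\eta^2/n$. This squared distance is initially at most 2. ∎

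The next lemma accounts for the knapsack constraint.

**Lemma 2.** *From the costs and the budget, one can construct $2^{o(n)}$ groups whose union contains a set of value at least $(1-o(1))f(\mathrm{OPT})$.*

*Proof.* Let $t=\lceil n^{0.9}\rceil$ and $g=\lceil n^{3/4}\rceil$. Each feasible set of size at most $t$ forms a group by itself. In addition, for each $P$ with $|P|\le t$, each element cost $c_0$ and each $k$, take

$$\{O\supseteq P:\ |O|=k,\ \ c(O)\le b-gc_0,\ \ c(v)\le c_0\text{ for all }v\in O\setminus P\}.$$

A random crossover of two members has expected cost at most $b-gc_0$. Its random part is a sum of at most $n$ independent terms in $[0,c_0]$. By Hoeffding's inequality, it is infeasible with probability at most $e^{-2g^2/n}\le e^{-2\sqrt n}$. So these $2^{o(n)}$ families are groups.

If $|\mathrm{OPT}|\le t$, we are done. Otherwise, let $G$ consist of the $t$ most expensive elements of $\mathrm{OPT}$, and let $c_0$ be the least cost in $G$. Apply Lemma 1 to $\mathrm{OPT}$, and let $G'$ consist of the $g$ elements of $G$ with the smallest weights $\ell^*$. Then $\mathrm{OPT}\setminus G'$ belongs to a group with $P=G\setminus G'$, and its value is at least $(1-g/t)f(\mathrm{OPT})$. ∎

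We now prove the cancellation property of crossovers.

**Lemma 3.** *Suppose $O,O'\in\mathcal C$, possibly equal, satisfy $\ell_O(O\setminus O')\le4\varepsilon-4\eta$ and $\ell_{O'}(O'\setminus O)\le4\varepsilon-4\eta$. With probability at least $\eta/n$, their random crossover is balanced and hits at least one of them.*

*Proof.* For a random crossover $S$, define

$$X:=\frac1M\sum_{v\in O\oplus O'}\big(f(S\oplus v)-f(S)\big)+\ell_O(O\setminus S)+\ell_{O'}(O'\setminus S).$$

For $v\in O\oplus O'$, the sets $S$ and $S\oplus v$ have the same distribution, so the sum has mean zero. Each such $v$ is missing from $S$ with probability $1/2$. Hence $\mathbb EX\le4\varepsilon-4\eta$. Also, $X\ge-n$ because $M\ge f^*$. Markov's inequality for $X+n$ gives

$$\Pr[X\le4\varepsilon-2\eta]\ge\frac{2\eta}{n+1}.$$

The sets $S\oplus O$ and $S\oplus O'$ partition $O\oplus O'$. Thus

$$X=\frac{\Gamma(S,O)+\Gamma(S,O')-4f(S)}{M}+\ell_O(O\setminus S)+\ell_{O'}(O'\setminus S).$$

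If $S$ is feasible and hits neither candidate, then $f(S)<(1-\varepsilon)M$ and (3) fails for both. In that case,

$$X>4-2\eta-4(1-\varepsilon)=4\varepsilon-2\eta.$$

The required probability is therefore at least $2\eta/(n+1)-3e^{-2\sqrt n}\ge\eta/n$. ∎

The algorithm never forms a crossover. The following count transfers Lemma 3 to the distribution that it does sample.

**Lemma 4.** *Let $\mathcal C$ be a nonempty group of rank $k\ge1$. Put $m:=\lfloor(4\varepsilon-5\eta)k\rfloor$ and*

$$T(k):=\binom{n}{k-m}\,\frac{(n/4+k)^m}{m!\,\binom km^2}.$$

*For any current vectors $\ell_O$, the set $S$ drawn in step (i) satisfies $\mathbb E\,h(S)\ge2^{-o(n)}|\mathcal C|/T(k)$.*

*Proof.* Call $A\subseteq O$ a *core* of $O$ if $|O\setminus A|=m$ and $\ell_O(O\setminus A)\le4\varepsilon-4\eta$. A random $m$-subset of $O$ has expected weight $m/k\le4\varepsilon-5\eta$. By Markov's inequality, each candidate has at least $\eta\binom km$ cores.

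Let $N$ be the number of ordered triples $(O,A,O')$ in which $A$ is a core of both $O,O'\in\mathcal C$. There are $\binom n{k-m}$ possible cores, so the Cauchy–Schwarz inequality gives

$$N\ge\frac{\eta^2|\mathcal C|^2\binom km^2}{\binom n{k-m}}. \tag{4}$$

In every triple, $O\setminus O'\subseteq O\setminus A$ and $O'\setminus O\subseteq O'\setminus A$. Hence Lemma 3 applies to $O$ and $O'$.

Consider the quadruples $(O,A,O',S)$ that extend a triple by a balanced crossover $S$ hitting $O$. Give each the weight $4^{-|O\setminus O'|}$, and let $W$ be their total weight. The set of triples is symmetric in $O$ and $O'$, so Lemma 3 yields

$$W\ge\frac{\eta N}{2n}. \tag{5}$$

For an upper bound, fix $O'$, $i=|O\setminus O'|\le m$ and $S$. There are at most $h(S)$ choices of $O$. The core is obtained by deleting $m-i$ elements of $O\cap O'$, so there are then at most $\binom k{m-i}$ choices of $A$. Therefore

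$$W\le\sum_{i=0}^m4^{-i}\binom k{m-i}\sum_{d:\,|d-i|\le n^{3/4}}\ \sum_{O'\in\mathcal C}\ \sum_{S:\,|S\oplus O'|=d}h(S).$$

By the sampling rule, the two innermost sums total at most $(n+1)|\mathcal C|\binom nd\,\mathbb E\,h(S)$. Consecutive binomial coefficients differ by a factor of at most $n$, so $\binom nd\le n^{n^{3/4}}\binom ni=2^{o(n)}\binom ni$. Finally,

$$\sum_{i=0}^m4^{-i}\binom ni\binom k{m-i}\le\sum_{i=0}^m\frac{(n/4)^i}{i!}\,\frac{k^{m-i}}{(m-i)!}=\frac{(n/4+k)^m}{m!}.$$

Thus

$$W\le2^{o(n)}\,|\mathcal C|\,\frac{(n/4+k)^m}{m!}\;\mathbb E\,h(S).$$

Together with (4) and (5), this proves the lemma. ∎

**Corollary 2.** *On a group of rank $k$, Algorithm 1 makes at most $2^{o(n)}(1+T(k))$ queries in expectation.*

*Proof.* Let $L=\lfloor2n/\eta^2\rfloor+1$. Let $\Phi$ be the total number of further strikes needed to delete all candidates, and set $\Phi=0$ once the algorithm stops. Then $\Phi\le L|\mathcal C|\le L2^n$.

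An iteration decreases $\Phi$ by at least $h(S)$. By Lemma 4, its expected decrease is at least $p\Phi$ for some $p\ge2^{-o(n)}/(1+T(k))$. The algorithm therefore survives $j$ iterations with probability at most $L2^n(1-p)^j$. Its expected number of iterations is $O(n/p)$, and each makes $n+1$ queries. ∎

*Proof of Theorem 1(a).* Construct the groups of Lemma 2, and process a group of rank $k$ as follows.

- If $|k/n-1/2|>\varepsilon^{1/3}$, query all its members.
- Otherwise, run Algorithm 1 afresh for each $M=(1+\eta)^jf^*\le nf^*$, where $j\ge0$.

Return the best feasible set seen, including the singletons.

Let $O$ be the set promised by Lemma 2. If $O$ is queried or $f(O)\le f^*$, the output is at least as good as $O$. Otherwise, some run on its group has $M\le f(O)\le(1+\eta)M$. By Corollary 1, that run can stop only in step (iii). So the approximation ratio is always at least

$$\frac{(1-\varepsilon)(1-o(1))}{1+\eta}\ge1-\varepsilon-2\varepsilon^2.$$

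A group of the first kind has at most $2^ne^{-2\varepsilon^{2/3}n}$ members, which is below the claimed bound for small $\varepsilon$. For a group of the second kind, $\binom km\ge(k-m)^m/m!$ and Stirling's formula give

$$T(k)\le2^{o(n)}\binom n{k-m}\Big(\frac{m\,(n/4+k)}{e\,(k-m)^2}\Big)^m. \tag{6}$$

Here $k=(1+O(\varepsilon^{1/3}))\,n/2$ and $m=(1+O(\varepsilon^{1/3}))\,2\varepsilon n$. The fraction in (6) is therefore $(6+O(\varepsilon^{1/3}))\varepsilon/e$. Since $\varepsilon^{1/3}\ln(1/\varepsilon)\to0$,

$$T(k)\le2^{n+o(n)}\big((6+o_\varepsilon(1))\,\varepsilon/e\big)^{2\varepsilon n}.$$

There are $2^{o(n)}$ runs in total. Running the algorithm with $\varepsilon-2\varepsilon^2$ in place of $\varepsilon$ gives the ratio $1-\varepsilon$ and changes only the $o_\varepsilon(1)$ term. ∎

For the lower bound, we hide an optimal set inside a Hamming ball. Take unit costs, $b=k=\lfloor n/2\rfloor$ and $R=2\varepsilon n+1\le k$. Define

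$$\phi(s):=\begin{cases}s,&s\le k-R,\\[2pt] k-\dfrac{(k+R-s)^2}{4R},&|s-k|\le R,\\[6pt] k,&s\ge k+R.\end{cases}$$

This function is nondecreasing, concave and continuously differentiable. For $|O|=k$, let

$$f_O(S):=\phi(|S|)+\frac{\max\{0,\,R-|S\oplus O|\}^2}{4R}.$$

**Lemma 5.** *The function $f_O$ is normalized, monotone and submodular. Moreover, $f_O(O)=k$ and $\phi(k)<(1-\varepsilon)k$.*

*Proof.* Write $f_O(S)=F(x,y)$, where $x=|S\cap O|$ and $y=|S\setminus O|$. The defining formula is continuously differentiable on $[0,k]\times[0,\infty)$.

If $k-x+y\ge R$, then $F(x,y)=\phi(x+y)$. Otherwise $|x+y-k|<R$, and expanding the squares gives

$$F(x,y)=k-(k-x)(1-y/R).$$

In each region, both partial derivatives are nonnegative and nonincreasing in both variables. By continuity, this holds on the whole domain, so $f_O$ is monotone and submodular. Finally, $F(0,0)=0$, $F(k,0)=k$, and $\phi(k)=k-R/4<(1-\varepsilon)k$. ∎

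*Proof of Theorem 1(b).* Choose $O$ uniformly among the $k$-element sets. For every fixed $S$,

$$\Pr[\,|S\oplus O|<R\,]\le\frac{(en/R)^R}{\binom nk}=:p,\qquad\text{and}\qquad\frac1p\ge2^{n-o(n)}\Big(\frac{2\varepsilon}e\Big)^{2\varepsilon n}.$$

Fix the random choices of an algorithm that makes $q$ queries, and run it on $\phi(|\cdot|)$. With probability at least $1-(q+1)p$, its queries and its output are all at distance at least $R$ from $O$. In that case it behaves identically on $f_O$. Its output is then infeasible or has value at most $\phi(k)<(1-\varepsilon)f_O(O)$. Success with probability $2/3$ thus requires $q+1\ge2/(3p)$.

Now consider a list that certifies the ratio $1-\varepsilon$ for $\phi(|\cdot|)$. It must be inconsistent with every $f_O$. The balls of radius $R$ around its sets therefore cover all $k$-element sets, so it has at least $1/p$ entries. ∎

### 3.3 Discussion

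The proof also applies to a cardinality constraint $|S|\le k=\kappa n$, for each fixed $\kappa\in(0,1)$ and sufficiently small $\varepsilon$. For the upper bound, apply (6) to the single group of all sets of size $k-\lceil n^{3/4}\rceil$. For the lower bound, take $R=4\varepsilon k+1$. The query complexity is

$$2^{o(n)}\binom nk\big(\Theta_\kappa(\varepsilon)\big)^{4\varepsilon k}.$$

A natural competitor guesses part of $\mathrm{OPT}$ at random, as in monotone local search [9], and completes it greedily. Its usual analysis allows only $e\varepsilon k$ elements to be left unguessed, which gives the exponent $e\varepsilon k$ in place of $4\varepsilon k$.

## 4 Data-Dependent Upper Bound with the Best Base Set

The bound of [19] remains valid for any base set. Its best version is

$$\Lambda^*:=\min_{S\subseteq V}\{f(S)+\Delta(b\mid S)\}.$$

Given a minimizer, this bound can be verified with $n+1$ queries. One might hope to avoid the cost in Theorem 1 whenever $\Lambda^*$ is tight. With unit costs, greedy prefixes always give $\Lambda\le f(\mathrm{OPT})/(1-1/e)$ [19]. We show that an almost exact base set does not help to improve this factor.

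**Theorem 2.** *For every $\delta\in(0,0.1)$, there is $\gamma>0$ with the following property for all large $n$. Suppose an algorithm makes at most $2^{\gamma n}$ queries and, on every instance, outputs $U\ge f(\mathrm{OPT})$ with probability at least $2/3$. Then there is a unit-cost instance with $\Lambda^*\le(1+\delta)f(\mathrm{OPT})$ on which, with probability at least $1/2$,*

$$U\ge\frac{1-2\delta}{1-1/e}\,f(\mathrm{OPT}).$$

The proof, in Appendix A, constructs two indistinguishable functions. One hides a good solution, and the other hides a good base set.

Coverage functions behave differently. They have the form $f(S)=\sum_{\emptyset\ne W\subseteq V}a_W\mathbf 1[W\cap S\ne\emptyset]$ with $a_W\ge0$, and they include influence spread in the independent cascade model [12]. The weights $a_W$ are not given to the algorithm, and exponentially many may be nonzero.

**Theorem 3.** *For every $\varepsilon\in(0,1)$, there is a randomized algorithm that runs in time $2^{O(1/\varepsilon^2)}\mathrm{poly}(n)$ on a coverage function given by value queries, and whose output $U$ satisfies $U\ge f(\mathrm{OPT})$ always and $\mathbb EU\le(1+\varepsilon)\Lambda^*$.*

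The algorithm combines the bounds of several base sets, using some negative coefficients.

*Proof.* Let $P=\{x\in[0,1]^V:\sum_vc(v)x_v\le b\}$. Consider the standard coverage relaxation [1],

$$L(x):=\sum_Wa_W\min\{1,x(W)\},\qquad L^*:=\max_{x\in P}L(x).$$

Comparing terms for each $W$ shows that $L(x)\le f(S)+\sum_vx_vf(v\mid S)$ for all $S$. Hence $f(\mathrm{OPT})\le L^*\le\Lambda^*$.

Fix $x\in P$ and $r=\lceil100/\varepsilon^2\rceil$. Draw independent sets $S_1,\dots,S_r$, each containing every $v$ independently with probability $1-e^{-x_v}$. Let $Y_W$ be the fraction of these sets that are disjoint from $W$, and let $\lambda_W=\mathbf 1[Y_W\ge1/e]$. The affine function

$$A(z):=\sum_Wa_W\big(1-\lambda_W+\lambda_Wz(W)\big)$$

is at least $L(z)$ for all $z\in P$. Its coefficient of $z_v$ lies in $[0,f^*]$.

To compute $A$, expand the threshold function as a multilinear polynomial in the $r$ disjointness indicators. With $S_J=\bigcup_{i\in J}S_i$, this gives $\lambda_W=\sum_{J\subseteq[r]}\beta_J\mathbf 1[W\cap S_J=\emptyset]$. The coefficients $\beta_J$ do not depend on $W$, and they sum to 1. Therefore

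$$A(z)=\sum_J\beta_J\Big(f(S_J)+\sum_vz_vf(v\mid S_J)\Big),$$

which takes $2^r(n+1)$ queries.

Next we bound $A(x)-L(x)$. Put $u=x(W)$. The variable $Y_W$ has mean $e^{-u}$ and variance $e^{-u}(1-e^{-u})/r$. The set $W$ contributes $a_W|1-u|$ if $\lambda_W\ne\mathbf 1[u\le1]$, and zero otherwise. The first event implies $|Y_W-e^{-u}|\ge|e^{-u}-e^{-1}|$.

- If $|u-1|\le1/2$, then $|e^{-u}-e^{-1}|\ge e^{-3/2}|u-1|$. By Markov's inequality, the expected contribution is at most $a_We^{3/2}/(2\sqrt r)$.
- Otherwise, $|e^{-u}-e^{-1}|>1/7$. By Chebyshev's inequality, the expected contribution is at most $49a_W|1-u|e^{-u}(1-e^{-u})/r$.

Since $r\ge100$, both bounds are at most $5a_W\min\{1,u\}/\sqrt r$. Thus $\mathbb EA(x)\le(1+\varepsilon/2)L(x)$.

Finally, run projected online gradient ascent on $P$ for $K=\lceil4n^2/\varepsilon^2\rceil$ rounds. In round $j$, generate $A_j$ at the current point $x_j$. For affine rewards with gradient norm at most $G$ on a domain of diameter at most $D$, step size $D/(G\sqrt K)$ gives regret at most $DG\sqrt K$ [22]. Here $D=\sqrt n$ and $G=\sqrt n f^*$. Hence

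$$U:=\max_{z\in P}\frac1K\sum_jA_j(z)\le\frac1K\sum_jA_j(x_j)+\frac{\varepsilon f^*}2.$$

Computing $U$ is a fractional knapsack problem. We have $U\ge L^*$ always, and $\mathbb EU\le(1+\varepsilon)L^*$ because $f^*\le L^*$. ∎

## 5 Further Discussions

We now compare Algorithm 1 with branch and bound. As in [10, 19], a node is a lattice $\{S:A\subseteq S\subseteq B\}$, and it is split by fixing one element of $B\setminus A$. A node containing feasible sets is closed when $1-\varepsilon$ times its upper bound is at most the best value found so far. We allow any upper bound that is valid for all monotone submodular functions consistent with the values from which it is computed.

**Theorem 4.** *Fix $\varepsilon\in(0,1/4)$. If the bound at each node is computed from $2^{o(n)}$ values, then on the instance $\phi(|\cdot|)$ of Section 3.2, the tree has at least $2^{n-o(n)}\,16^{-\varepsilon n}$ leaves.*

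*Proof.* A leaf containing feasible sets has a bound of at most $\phi(k)/(1-\varepsilon)<k$. By Lemma 5, each $k$-element set $O$ in that leaf is at distance less than $R$ from one of the sets used for its bound. Otherwise the bound would be invalid for $f_O$.

Fix $\theta>0$, and call a leaf *large* if $|B\setminus A|\ge(4\varepsilon+\theta)n$. Draw $O$ uniformly from $2^V$. Conditional on a large leaf, its distance to any fixed set stochastically dominates $\mathrm{Bin}(|B\setminus A|,1/2)$. This is less than $R$ with probability $e^{-\Omega(n)}$.

By a union bound, the probability that $|O|=k$ and its leaf is large is $2^{o(n)}e^{-\Omega(n)}$. Since $\Pr[|O|=k]\ge1/(n+1)$, the other leaves have total probability at least $1/(2n+2)$. Each of them has probability at most $2^{(4\varepsilon+\theta-1)n}$. As $\theta$ is arbitrary, the theorem follows. ∎

For small $\varepsilon$, the number of leaves thus exceeds the query count in Theorem 1(a) by a factor of $(\Omega(1/\varepsilon))^{2\varepsilon n}$. A better bound of this kind cannot remove the gap.

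## 6 Related Work

Sviridenko [18] attained $1-1/e$ for problem (1), and Jiang et al. [11] recently did so with $O(n^2)$ queries. The ratio of modified greedy, shown to be at least $0.405$ in [19], was determined to be about $0.42944$ by Baliga et al. [2]. These results concern ratios of at most $1-1/e$.

The closest predecessor of Theorem 1 is the work of Nemhauser and Wolsey [16]. They proved that partial enumeration followed by greedy makes the best use of a polynomial query budget when the ground set is much larger than the cardinality bound. Hiding an optimum behind a function of cardinality, as we do in Lemma 5 and Appendix A, is their idea, later generalized by Vondrák [20]. Filmus et al. [8] studied the polynomial-query ratio when the cardinality bound is a constant fraction of $n$. Esmer et al. [7] determined optimal exponents for approximating monotone subset minimization problems in a different oracle model.

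The inequality behind (2) is familiar from local search [13]. The count in Lemma 4 is in the style of the Johnson bound for codes, and Corollary 1 is a perceptron argument.

Data-dependent bounds beyond $\Lambda$ were developed by Balkanski et al. [3] and by Chakrabarty and Cote [5] for cardinality constraints. Zhang et al. [21] combine several base sets under a knapsack constraint. Using all base sets gives the formulation of Nemhauser and Wolsey [17] and an extension studied by Calinescu et al. [4]. The proof of Theorem 3 also competes with that relaxation, since $L$ lies below every one of its inequalities. Chakrabarty and Huang [6] reconstruct a coverage function with a number of queries polynomial in $n$ and the number of nonzero weights. Theorem 3 does not depend on the latter. The base-set bound itself was used earlier by Leskovec et al. [14].

Table 1 compares the costs of reaching the ratio $1-\varepsilon$.

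**Table 1.** The coefficient $a$ in a worst-case cost of $2^{n+o(n)}\,\varepsilon^{(a+o_\varepsilon(1))\varepsilon n}$. Larger is better.

| Method | Cost counted | $a$ |
|---|---|---|
| Exhaustive search | queries | $0$ |
| Branch and bound (Theorem 4) | leaves | $0$ |
| Random guess and greedy completion, usual analysis | queries | $e/2\approx1.36$ |
| **Elimination (Theorem 1(a))** | queries | $\mathbf 2$ |
| **Any algorithm or certificate (Theorem 1(b))** | values | **at most 2** |

## 7 Conclusion

Finding and certifying a $(1-\varepsilon)$-approximate solution takes $2^{n+o(n)}(\Theta(\varepsilon))^{2\varepsilon n}$ queries, and branch and bound does not attain this rate. The best base-set bound cannot be approached with subexponentially many queries in general, but it can be for coverage functions. We have not determined the constant inside $\Theta(\varepsilon)$, which lies between $2/e$ and $6/e$ as $\varepsilon\to0$. It is also open whether the same saving is possible in running time.

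## A Missing Proofs

*Proof of Theorem 2.* Let $C=1+\ln(1/\delta)$ and $b=k=\lfloor\delta n/(2C)\rfloor$, with unit costs. Choose a uniformly random $k$-element set $H$. For a set $S$, write $s=|S\cap H|/k$ and $t=|S\setminus H|/k$. Define

$$g(s)=\begin{cases}e^{-s},&s\le\delta,\\ e^{-\delta}(1+\delta-s),&\delta\le s\le1,\end{cases}\qquad \psi(t)=\begin{cases}1-e^{-1-\delta}(2-t),&t\le1,\\ 1-e^{-\delta-t},&t\ge1,\end{cases}$$

and $G(s,t)=1-g(s)e^{-t}$. The two functions are

$$f_1(S)=\min\{1-\delta,\,G(s,t)\},\qquad f_0(S)=\min\{1-\delta,\,G(s,t),\,\psi(t)\}.$$

*Submodularity.* The function $g$ is positive, decreasing and convex. So $G$ is increasing and concave in each variable, and $\partial_sG$ is decreasing in $t$. The function $\psi$ is increasing and concave, so $\min\{G,\psi\}$ is also nondecreasing and concave in each variable.

We have $G(s,t)<\psi(t)$ exactly when $s<\sigma(t)$, where $\sigma(t)=1+\delta-(2-t)e^{t-1}$ for $t\le1$, and $\sigma(t)=\delta$ for $t\ge1$. As $\sigma$ is nonincreasing, so is the derivative

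$$\partial_s\min\{G,\psi\}=\partial_sG\cdot\mathbf 1[s<\sigma(t)]$$

as a function of $t$. Thus $G$ and $\min\{G,\psi\}$ both define normalized monotone submodular set functions. Truncation at $1-\delta$ preserves these properties.

*Values.* We have $f_1(H)=1-\delta$. For $f_0$, we have $f_0(H)=\psi(0)$, and $f_0(v\mid H)=e^{-1-\delta}/k$ for every $v\notin H$. A $k$-element set disjoint from $H$ has value $1-1/e$. Hence, for $f_0$,

$$1-1/e\le f_0(\mathrm{OPT})\le\Lambda^*\le\psi(1)=1-e^{-1-\delta}\le(1+\delta)(1-1/e). \tag{7}$$

*Indistinguishability.* If $s\le\delta$, both functions equal

$$\bar f(S):=\min\{1-\delta,\,1-e^{-|S|/k}\}.$$

They also equal $\bar f(S)$ if $|S|\ge Ck$, because then $t\ge\ln(1/\delta)$ and all three values are $1-\delta$. For a fixed $S$ with $|S|<Ck$, we have $\mathbb Es\le\delta/2$. Hoeffding's inequality for sampling without replacement gives $\Pr[s>\delta]\le e^{-\delta^2k/2}$.

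Choose $\gamma>0$ so that $2^{\gamma n}e^{-\delta^2k/2}=o(1)$. With probability $1-o(1)$, the runs of the algorithm on $f_0$, $f_1$ and $\bar f$ with the same random choices coincide. On $f_1$, it outputs $U\ge1-\delta$ with probability at least $2/3$. So for some $H$, it does the same on $f_0$ with probability at least $1/2$. By (7),

$$1-\delta\ge\frac{1-2\delta}{1-1/e}\,f_0(\mathrm{OPT})\quad\text{and}\quad\Lambda^*\le(1+\delta)f_0(\mathrm{OPT}).\qquad∎$$
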